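# A short proof of second-order sufficient conditions for the boundary control of quasilinear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the second-order sufficient optimality conditions of Casas and Dhamo for the Neumann control, under pointwise bounds, of a nonmonotone quasilinear elliptic equation in the plane. At a stationary control, assume that the second derivative of the cost is positive on the nonzero bounded critical directions, and that a uniform Legendre condition holds where the gradient is small. Then the cost grows quadratically in the $L^2$ norm on the feasible part of an $L^\infty$ neighborhood. We keep the original ellipticity and monotonicity hypotheses and the smoothness in the state and the control, but the domain may be Lipschitz and the diffusion coefficient merely measurable in space. The only elliptic regularity used is the Meyers–Gröger estimate for linear coercive equations.

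**Keywords:** optimal control, Neumann boundary control, quasilinear elliptic equation, second-order sufficient conditions, critical cone.

## 1. Introduction

We consider optimal control problems in a plane domain $\Omega$ with boundary $\Gamma$, governed by

$$
\begin{cases}
-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=0 & \text{in }\Omega,\\
a(x,y)\nabla y\cdot\vec n=u & \text{on }\Gamma,
\end{cases}\tag{1.1}
$$

where $\vec n$ is the outer normal. The equation describes stationary heat conduction with a temperature-dependent conductivity, and the control $u$ is the heat flux. Since $a$ depends on $y$, the operator need not be monotone and its linearization need not be coercive.

Second-order conditions for this class of equations were obtained by Casas and Tröltzsch (2009) for distributed controls and by Casas and Dhamo (2011) for Neumann controls. Our purpose is to simplify the proof of the main result of the latter paper, its Theorem 6.2. That proof rests on a global theory of (1.1), built from truncation, Schauder's theorem, Hölder estimates, corner regularity and freezing of coefficients. The linearized equation is solved by continuation. One then proves strong convergence of difference quotients of the states, and passes to the limit in the Lagrangian twice: first to show that a weak limit vanishes, and then to reach a contradiction.

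Abstract sufficient conditions are also available; see Bonnans and Shapiro (2000), Casas and Tröltzsch (2012), and Christof and Wachsmuth (2018). They take the expansion of the cost as a hypothesis, so the analysis of (1.1) still has to be done. For growth in $L^2$, they also require positivity on a cone in $L^2$, whereas the cone of Casas and Dhamo contains only bounded functions. Nonmonotone semilinear problems are studied by Casas, Mateos and Rösch (2020) and Vexler (2026).

Our proof has three steps.

1. One logarithmic estimate gives both uniqueness for (1.1) and injectivity of its linearization. The Fredholm alternative and the inverse function theorem then provide everything needed about the states. No global existence theorem or a priori bound for (1.1) is used.
2. The Hessian of the cost is a multiplication operator plus a compact operator $K:L^2(\Gamma)\to L^\infty(\Gamma)$. After a change of norm, a single weak limit produces a nonzero critical direction on which the Hessian is nonpositive.
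3. Since $K$ takes bounded values, discarding the large values of this direction does not increase the Hessian. This contradicts the hypothesis.

The third step also settles a point left open in the original argument; see Remark 5.1.

Several of the tools are known. Logarithmic estimates for noncoercive equations appear in Droniou (2002) and Boccardo (2009), and Droniou and Vázquez (2009) treat the Neumann problem. The implicit function theorem was applied to quasilinear equations with nonsmooth data by Recke (1995). The weak limit argument is the usual one for Legendre forms, as in Bonnans (1998). The use of the first-order term to compensate for $\bar H_{uu}$ on the strongly active set comes from Casas and Tröltzsch (2009); see also Casas and Mateos (2002). What we add is the local organization of the proof, the change of norm that removes the second passage to the limit, and the truncation step.

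Section 2 contains the uniqueness lemma and the linear regularity theorem that we quote. In Section 3 the control-to-state mapping is constructed near a given solution. Section 4 introduces the control problem and expands the cost. The sufficient conditions are proved in Section 5.

## 2. Study of the state equation

Subscripts $y$ and $u$ on the data denote partial derivatives, and the argument $x$ is often omitted.

**Assumption 2.1.** *$\Omega\subset\mathbb R^2$ is a bounded connected open set with Lipschitz boundary $\Gamma$.*

**Assumption 2.2.** *The functions $a,f:\Omega\times\mathbb R\to\mathbb R$ are measurable in $x$ and of class $C^2$ in $y$, with $a(\cdot,0)\in L^\infty(\Omega)$ and $f(\cdot,0)\in L^2(\Omega)$. For each $M>0$, the derivatives $a_y,a_{yy},f_y,f_{yy}$ are bounded on $\Omega\times[-M,M]$. There are $\alpha>0$ and a set $E\subset\Omega$ of positive measure such that*

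$$
a(x,y)\ge\alpha,\qquad f_y(x,y)\ge\alpha\chi_E(x)\qquad\text{for a.a. }x\in\Omega\text{ and all }y\in\mathbb R .
$$

Connectedness enters only through the Poincaré inequality

$$
\|\theta\|_{L^2(\Omega)}^2\le C\big(\|\nabla\theta\|_{L^2(\Omega)}^2+\|\theta\|_{L^2(E)}^2\big)\qquad\forall\theta\in H^1(\Omega),\tag{2.1}
$$

which Casas and Dhamo (2011) use as well.

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Gamma)$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the norms of $L^2(\Gamma)$, $L^\infty(\Gamma)$. A *state* of $u\in L^2(\Gamma)$ is a function $y\in H^1(\Omega)\cap L^\infty(\Omega)$ satisfying

$$
\int_\Omega\{a(y)\nabla y\cdot\nabla\psi+f(y)\psi\}\,dx=(u,\psi)\qquad\forall\psi\in H^1(\Omega).\tag{2.2}
$$

The following lemma deals with the lack of monotonicity.

**Lemma 2.1.** *Let $A,c\in L^\infty(\Omega)$ with $A\ge\alpha$ and $c\ge\alpha\chi_E$, and let $b\in L^2(\Omega)^2$. If $w\in H^1(\Omega)\cap L^\infty(\Omega)$ satisfies*

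$$
\int_\Omega\{(A\nabla w+wb)\cdot\nabla\psi+cw\psi\}\,dx=0\qquad\forall\psi\in H^1(\Omega),\tag{2.3}
$$

*then $w=0$.*

*Proof.* Take $\psi=w/(1+|w|)$ and put $\theta=\log(1+|w|)$. Then

$$
\nabla w\cdot\nabla\psi=|\nabla\theta|^2,\qquad |w\nabla\psi|\le|\nabla\theta|,\qquad w\psi=4\sinh^2(\theta/2)\ge\theta^2 .
$$

Hence (2.3) gives

$$
\alpha\big(\|\nabla\theta\|_{L^2(\Omega)}^2+\|\theta\|_{L^2(E)}^2\big)\le\|b\|_{L^2(\Omega)}\|\nabla\theta\|_{L^2(\Omega)} .
$$

By (2.1), $\|\log(1+|w|)\|_{L^2(\Omega)}\le C$ with $C$ independent of the solution $w$. Applying this to the solutions $nw$ and letting $n\to\infty$, we obtain $w=0$ by monotone convergence. ∎

**Corollary 2.1.** *Under Assumptions 2.1 and 2.2, each $u\in L^2(\Gamma)$ has at most one state.*

*Proof.* The difference $w=y_1-y_2$ of two states satisfies (2.3) with

$$
A=a(y_1),\qquad b=\Big(\int_0^1a_y(y_2+tw)\,dt\Big)\nabla y_2,\qquad c=\int_0^1f_y(y_2+tw)\,dt .\qquad∎
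$$

We quote one regularity result. It is due to Meyers (1963) for Dirichlet conditions, and to Gröger (1989) for mixed conditions, including the pure Neumann case. As usual, $q'=q/(q-1)$.

**Theorem 2.1** (Gröger, 1989). *Let $\Omega$ be a bounded Lipschitz domain and let $A\in L^\infty(\Omega)$ satisfy $A\ge\alpha>0$. There is $q_0>2$ such that, for all $q\in[2,q_0]$, the operator*

$$
R:W^{1,q}(\Omega)\to W^{1,q'}(\Omega)^*,\qquad\langle Rz,\psi\rangle=\int_\Omega\{A\nabla z\cdot\nabla\psi+z\psi\}\,dx,
$$

*is an isomorphism.*

**Remark 2.1.** Theorem 2.1 follows quickly from the case $A=1$, which Casas and Dhamo also need and take from Dauge (1992). We recall Meyers' argument. Let $P$ be the orthogonal projection of $L^2(\Omega)^3$ onto $\{(z,\nabla z):z\in H^1(\Omega)\}$. The case $A=1$ says that $P$ is bounded on $L^{q_1}(\Omega)^3$ for some $q_1>2$. By Riesz–Thorin, its norm on $L^q(\Omega)^3$ is at most $1+o(1)$ as $q\downarrow2$. Put $\mathbf A=\operatorname{diag}(1,A,A)$ and fix $t>0$ with $\|I-t\mathbf A\|_{L^\infty}<1$. For $q$ near $2$ and $F\in L^q(\Omega)^3$, the map $V\mapsto P[(I-t\mathbf A)V+tF]$ is a contraction of $L^q(\Omega)^3$. Its fixed point $(z,\nabla z)$ solves $Rz=g$ for the functional $g$ represented by $F$.

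## 3. Differentiability of the control-to-state mapping

Let Assumptions 2.1 and 2.2 hold, and fix $\bar u\in L^2(\Gamma)$ with a state $\bar y$. A bar over a coefficient means evaluation at $\bar y$; for example, $\bar a=a(\cdot,\bar y)$. Take $q_0$ and $R$ from Theorem 2.1 with $A=\bar a$, choose any $q$ with $2<q\le\min\{q_0,4\}$, and set

$$
X=W^{1,q}(\Omega),\qquad Y=W^{1,q'}(\Omega).
$$

The embedding $X\subset C(\bar\Omega)$ is compact. With $r=(q/2)'=q/(q-2)\ge2$, the embedding $Y\subset L^r(\Omega)$ is compact and the trace $Y\to L^r(\Gamma)$ is bounded. By duality,

$$
L^{q/2}(\Omega)\to Y^*\ \text{ is compact},\qquad L^2(\Gamma)\to Y^*\ \text{ is bounded}.\tag{3.1}
$$

We regard functions in these spaces as elements of $Y^*$. By (2.2), $\bar y$ is the $H^1(\Omega)$ solution of $R\bar y=g$, where $g=\bar y-f(\bar y)+\bar u\in Y^*$. Theorem 2.1 therefore gives $\bar y\in X$.

The linearization of (2.2) at $\bar y$ is the bilinear form

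$$
e(z,\psi)=\int_\Omega\{(\bar a\nabla z+\bar a_yz\nabla\bar y)\cdot\nabla\psi+\bar f_yz\psi\}\,dx .
$$

**Proposition 3.1.** *The operators $Tz=e(z,\cdot)$ and $T^\top\eta=e(\cdot,\eta)$ are isomorphisms from $X$ onto $Y^*$.*

*Proof.* We have $\|(T-R)z\|_{Y^*}\le C\|z\|_{C(\bar\Omega)}$. Moreover,

$$
(T^\top-R)\eta=\bar a_y\nabla\bar y\cdot\nabla\eta+(\bar f_y-1)\eta
$$

defines a bounded operator from $X$ to $L^{q/2}(\Omega)$. Thus $T$ and $T^\top$ are compact perturbations of the isomorphism $R$, and it suffices to show that they are injective. For $T$ this is Lemma 2.1, so $T$ is an isomorphism. If $T^\top\eta=0$, choose $z\in X$ with $Tz=\eta$. Then $\int_\Omega\eta^2dx=e(z,\eta)=0$. ∎

**Theorem 3.1.** *Every $u$ in some $L^2(\Gamma)$ neighborhood $U$ of $\bar u$ has exactly one state $y_u$, and $y_u\in X$. The mapping $U\ni u\mapsto y_u\in X$ is of class $C^2$, and its derivative at $\bar u$ is $h\mapsto z_h:=T^{-1}h$.*

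*Proof.* Define $\Phi:X\to Y^*$ by letting $\langle\Phi(y),\psi\rangle$ be the left-hand side of (2.2). Differentiation under the integral sign gives the directional derivatives

$$
\begin{aligned}
\langle\Phi'(y)z,\psi\rangle&=\int_\Omega\{[a(y)\nabla z+a_y(y)z\nabla y]\cdot\nabla\psi+f_y(y)z\psi\}\,dx,\\
\langle\Phi''(y)(z_1,z_2),\psi\rangle&=\int_\Omega\{[a_{yy}(y)z_1z_2\nabla y+a_y(y)(z_1\nabla z_2+z_2\nabla z_1)]\cdot\nabla\psi+f_{yy}(y)z_1z_2\psi\}\,dx .
\end{aligned}
$$

If $y_k\to y$ in $X$, then $a(y_k)$, $a_y(y_k)$ and $f_y(y_k)$ converge in $L^\infty(\Omega)$. By dominated convergence, $a_{yy}(y_k)\nabla y_k$ converges in $L^q(\Omega)^2$ and $f_{yy}(y_k)$ converges in $L^2(\Omega)$. Both derivatives are therefore continuous in the operator norm, so $\Phi$ is of class $C^2$.

Since $\Phi(\bar y)=\bar u$ and $\Phi'(\bar y)=T$, the inverse function theorem provides a local $C^2$ inverse of $\Phi$. By (3.1), $y_u=\Phi^{-1}(u)$ is defined for $u$ near $\bar u$ in $L^2(\Gamma)$. It is a state of $u$, and by Corollary 2.1 it is the only one. ∎

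## 4. The control problem

Given $u_a,u_b\in L^\infty(\Gamma)$ with $u_a\le u_b$, we consider

$$
(\mathcal P)\qquad
\begin{cases}
\displaystyle\min J(u)=\int_\Omega L(x,y_u)\,dx+\int_\Gamma l(x,y_u,u)\,d\sigma,\\[4pt]
u_a\le u\le u_b\quad\text{a.e. on }\Gamma .
\end{cases}
$$

**Assumption 4.1.** *The functions $L$ and $l$ are measurable in $x$ and of class $C^2$ in the remaining variables. The functions $L(\cdot,0)$ and $l(\cdot,0,0)$ are integrable, and $L_y(\cdot,0)$, $l_y(\cdot,0,0)$, $l_u(\cdot,0,0)$ are square integrable. On bounded sets of $(y,u)$, and uniformly in $x$, the derivative $L_{yy}$ is bounded and the Hessian $D^2_{(y,u)}l$ is bounded and Lipschitz in $(y,u)$.*

Assumptions 2.1, 2.2 and 4.1 hold in the setting of Casas and Dhamo (2011, Section 6), where the finiteness of $J$ is tacitly assumed. We do not need $\Omega$ to be polygonal, $a$ to be continuous, or $L_{yy}$ to be Lipschitz.

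Let $\bar u$ be a feasible control with state $\bar y$, and let $\bar\varphi\in W^{1,p}(\Omega)$ for some $p>2$. The Hamiltonian is $H(x,y,u,\varphi)=l(x,y,u)+\varphi u$. Bars now mean evaluation at $(\bar y,\bar u,\bar\varphi)$, and we put

$$
\bar d=\bar H_u=\bar l_u+\bar\varphi\in L^2(\Gamma).
$$

The first-order conditions are the adjoint equation and the variational inequality:

$$
e(\psi,\bar\varphi)=\int_\Omega\bar L_y\psi\,dx+(\bar l_y,\psi)\qquad\forall\psi\in H^1(\Omega),\tag{4.1}
$$

$$
(\bar d,u-\bar u)\ge0\qquad\text{for all feasible }u.\tag{4.2}
$$

These are (4.4), in weak form, and (4.5) of Casas and Dhamo (2011). We choose $q\le p$ in Section 3, so that $\bar\varphi\in X$.

By Theorem 3.1 and the chain rule, $J$ is defined and of class $C^2$ near $\bar u$ in $L^\infty(\Gamma)$. The next result contains all that we need to know about it.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2, 4.1 and equation (4.1) hold. There is a compact linear operator $K:L^2(\Gamma)\to L^\infty(\Gamma)$, symmetric with respect to $(\cdot,\cdot)$, such that the quadratic form*

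$$
Q(h)=\int_\Gamma\bar H_{uu}h^2\,d\sigma+(Kh,h),\qquad h\in L^2(\Gamma),
$$

*satisfies*

$$
J(\bar u+h)=J(\bar u)+(\bar d,h)+\tfrac12Q(h)+o(\|h\|_2^2)\qquad\text{as }\|h\|_\infty\to0.\tag{4.3}
$$

*In particular, $Q(h)=J''(\bar u)h^2$ for all $h\in L^\infty(\Gamma)$.*

*Proof.* *The expansion.* The functional $\Lambda(y)=\int_\Omega L(y)\,dx-\langle\Phi(y),\bar\varphi\rangle$ is of class $C^2$ on $X$. Since $\Phi(y_u)=u$,

$$
J(u)=\Lambda(y_u)+\int_\Gamma H(x,y_u,u,\bar\varphi)\,d\sigma .\tag{4.4}
$$

Let $u=\bar u+h$ and $w=y_u-\bar y$. Theorem 3.1 gives

$$
\|w\|_X=O(\|h\|_2),\qquad\|w-z_h\|_X=o(\|h\|_2).
$$

Expand both terms of (4.4) to second order in $(w,h)$. The remainder of the first is $o(\|w\|_X^2)$. By Assumption 4.1, the remainder of the second is at most

$$
C(\|w\|_\infty+\|h\|_\infty)(\|w\|_2^2+\|h\|_2^2).\tag{4.5}
$$

Both are $o(\|h\|_2^2)$. The terms linear in $w$ cancel, because (4.1) says that $\Lambda'(\bar y)w+(\bar H_y,w)=0$. Replacing $w$ by $z_h$ in the quadratic terms costs another $o(\|h\|_2^2)$. We obtain (4.3) with

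$$
Q(h)=B(z_h,z_h)+\int_\Gamma\{2\bar H_{yu}z_hh+\bar H_{uu}h^2\}\,d\sigma,\tag{4.6}
$$

where $B(z,\psi)=\Lambda''(\bar y)(z,\psi)+(\bar H_{yy}z,\psi)$, that is,

$$
B(z,\psi)=\int_\Omega\big\{(\bar L_{yy}-\bar\varphi\bar f_{yy}-\bar a_{yy}\nabla\bar y\cdot\nabla\bar\varphi)z\psi-\bar a_y\nabla\bar\varphi\cdot(z\nabla\psi+\psi\nabla z)\big\}\,dx+(\bar H_{yy}z,\psi).
$$

Applying (4.3) to $th$ with $t\to0$ identifies $Q$ with $J''(\bar u)$ on $L^\infty(\Gamma)$.

*The operator $K$.* For $z\in X$, the coefficient of $\psi$ in the integral over $\Omega$ lies in $L^{q/2}(\Omega)$, and that of $\nabla\psi$ lies in $L^q(\Omega)^2$, with norms at most $C\|z\|_X$. By (3.1), $B$ is bounded on $X\times Y$. Proposition 3.1 thus defines a bounded operator $L^2(\Gamma)\ni h\mapsto\eta_h\in X$ by

$$
e(\psi,\eta_h)=B(z_h,\psi)+(\bar H_{yu}h,\psi)\qquad\forall\psi\in Y .
$$

Put $Kh=\eta_h+\bar H_{yu}z_h$ on $\Gamma$. Since $X\subset C(\bar\Omega)$ is compact, so is $K:L^2(\Gamma)\to L^\infty(\Gamma)$. For $v\in L^2(\Gamma)$, take $\psi=z_v$ and use $e(z_v,\eta_h)=(v,\eta_h)$ to get

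$$
(Kh,v)=B(z_h,z_v)+\int_\Gamma\bar H_{yu}(hz_v+vz_h)\,d\sigma .
$$

This expression is symmetric in $h$ and $v$. For $v=h$ it turns (4.6) into the stated formula. ∎

## 5. Second-order sufficient optimality conditions

We introduce the closed convex cone

$$
\mathcal T=\{h\in L^2(\Gamma):\ h\ge0\text{ a.e. where }\bar u=u_a,\ \ h\le0\text{ a.e. where }\bar u=u_b\},
$$

which contains $u-\bar u$ for every feasible $u$. In (4.2), choose $u=u_a$ where $\bar d>0$ and $u=u_b$ elsewhere. The integrand is then nonpositive, so it vanishes a.e. Thus $\bar u=u_a$ where $\bar d>0$, and $\bar u=u_b$ where $\bar d<0$. Consequently,

$$
\bar dh=|\bar d|\,|h|\quad\text{a.e. on }\Gamma,\qquad\forall h\in\mathcal T.\tag{5.1}
$$

The critical cone of Casas and Dhamo (2011, (6.1)) is

$$
C_{\bar u}=\{h\in\mathcal T\cap L^\infty(\Gamma):\ \bar dh=0\text{ a.e. on }\Gamma\}.
$$

The following theorem contains their Theorem 6.2.

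**Theorem 5.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold. Let $\bar u$ be a feasible control with state $\bar y$, and let $\bar\varphi\in W^{1,p}(\Omega)$, $p>2$, satisfy (4.1) and (4.2). Suppose that, for some $\mu,\tau>0$,*

$$
\begin{cases}
J''(\bar u)h^2>0&\forall h\in C_{\bar u}\setminus\{0\},\\
\bar H_{uu}(x)\ge\mu&\text{for a.a. }x\in\Gamma\text{ with }|\bar H_u(x)|\le\tau .
\end{cases}\tag{5.2}
$$

*Then there are $\varepsilon,\delta>0$ such that every feasible $u$ with $\|u-\bar u\|_{L^\infty(\Gamma)}\le\varepsilon$ has a unique state and satisfies*

$$
J(u)\ge J(\bar u)+\frac\delta2\|u-\bar u\|_{L^2(\Gamma)}^2 .
$$

*Proof.* The assertion about the states is contained in Theorem 3.1.

*Change of norm.* Let $m=\max\{\bar H_{uu},\mu\}$ and $\|h\|_m^2=\int_\Gamma mh^2d\sigma$. This norm is equivalent to $\|\cdot\|_2$. The bounded function $m-\bar H_{uu}$ vanishes where $|\bar d|\le\tau$, so

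$$
0\le m-\bar H_{uu}\le N|\bar d|,\qquad N=\|m-\bar H_{uu}\|_\infty/\tau .
$$

If $h\in\mathcal T$ and $N\|h\|_\infty\le1$, then (5.1) gives $\int_\Gamma(m-\bar H_{uu})h^2d\sigma\le(\bar d,h)$. Hence, by (4.3),

$$
2[J(\bar u+h)-J(\bar u)]\ge(\bar d,h)+\|h\|_m^2+(Kh,h)+o(\|h\|_2^2)\tag{5.3}
$$

as $\|h\|_\infty\to0$ with $h\in\mathcal T$.

*Passage to the limit.* If the conclusion fails, there are $h_k\in\mathcal T\setminus\{0\}$ with

$$
\|h_k\|_\infty\to0,\qquad J(\bar u+h_k)-J(\bar u)\le\tfrac1k\|h_k\|_2^2 .
$$

Put $\rho_k=\|h_k\|_m$ and $v_k=h_k/\rho_k$. Along a subsequence, $v_k\rightharpoonup v$ in $L^2(\Gamma)$, with $v\in\mathcal T$ and $\|v\|_m\le1$. Dividing (5.3) by $\rho_k^2$ yields

$$
\frac{(\bar d,v_k)}{\rho_k}+1+(Kv_k,v_k)\le o(1).
$$

The first term is nonnegative, and $(Kv_k,v_k)\to(Kv,v)$ by compactness. Therefore $(Kv,v)\le-1$, and in particular $v\ne0$. The first term is also bounded, so $(\bar d,v)=\lim(\bar d,v_k)=0$. By (5.1), $\bar dv=0$ a.e. Thus $m=\bar H_{uu}$ wherever $v\neq0$, and

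$$
Q(v)=\|v\|_m^2+(Kv,v)\le0 .
$$

*Truncation.* Let $\kappa$ be the norm of $K:L^2(\Gamma)\to L^\infty(\Gamma)$. Choose $n$ so large that $\mu n\ge2\kappa\|v\|_2$ and $\hat v:=v\chi_{\{|v|\le n\}}\ne0$. Then $\hat v\in C_{\bar u}\setminus\{0\}$. Since $K$ is symmetric and $\|K(v+\hat v)\|_\infty\le2\kappa\|v\|_2\le\mu n$,

$$
Q(v)-Q(\hat v)=\int_{\{|v|>n\}}\{mv^2+v\,K(v+\hat v)\}\,d\sigma\ge\mu\int_{\{|v|>n\}}|v|\,(|v|-n)\,d\sigma\ge0 .
$$

Hence $J''(\bar u)\hat v^2=Q(\hat v)\le Q(v)\le0$, contrary to (5.2). ∎

**Remark 5.1.** Casas and Dhamo (2011) apply the first condition of (5.2) directly to a weak $L^2(\Gamma)$ limit, without showing that this limit is bounded. As printed, their argument therefore uses positivity on the $L^2(\Gamma)$ closure of $C_{\bar u}$. The truncation step shows that their theorem holds with the weaker hypothesis that they state.

Compactness of $K$ in $L^2(\Gamma)$ would not suffice for this. Take an unbounded function $g$ with $\|g\|_2=1$. The form $\|h\|_2^2-(g,h)^2$ is positive for all bounded $h\ne0$. Small multiples of the truncations of $g$ show that it has no quadratic growth in any $L^\infty(\Gamma)$ neighborhood of $0$.

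**Remark 5.2.** Suppose that $l=l_0(x,y)+\frac\lambda2u^2$ with $\lambda>0$. Then (4.5) can be replaced by $C\|w\|_\infty\|w\|_2^2$, so (4.3) holds for bounded $h$ as $\|h\|_2\to0$. We may also take $\mu=\lambda$, which gives $N=0$. The same proof then yields quadratic growth for all feasible controls in an $L^2(\Gamma)$ neighborhood of $\bar u$. This recovers Remark 6.1 of Casas and Dhamo (2011).
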